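# Limits of Nonconvex Sweeping Processes Without Uniform Prox-Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the sweeping process generated by a prox-regular set which is translated along an absolutely continuous input in a separable Hilbert space. We determine the input-output laws that appear when this set approaches a closed set $Z$ in Hausdorff distance, with no control of its prox-regularity constant. In dimension at least three, a Borel law is such a limit almost everywhere, for each prescribed probability on the inputs, if and only if it is causal, is rate independent, keeps the state in $Z$, and satisfies Drucker's inequality. Coulomb friction is an example. In infinite dimension, the continuous laws of this kind are obtained uniformly on any prescribed compact set of inputs. The first statement fails in dimensions one and two, and the second fails in every finite dimension. For inputs with a common Lipschitz bound, the same laws are also limits of the regularized differential equations.

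**Keywords** Sweeping process · Prox-regular set · Hausdorff convergence · Regularization · Stop operator · Drucker's inequality · Friction

**Mathematics Subject Classifications (2020)** Primary 34A60 · 49J52 · Secondary 47J40 · 74C05

## 1 Introduction

Let $K$ be a closed subset of a Hilbert space $H$ with $0\in K$, and let $w:[0,T]\to H$ be absolutely continuous with $w(0)=0$. Our subject is the sweeping process

$$(E)\begin{cases}\dot u(t)\in -N_{C(t)}(u(t)),\qquad C(t):=w(t)-K,\\ u(0)=0.\end{cases}$$

Moreau [12] solved it for convex $K$. It remains well posed when $K$ is $\rho$-prox-regular (see [3, 16]). The mapping $S_K$ which sends the input $w$ to the state $x:=w-u\in K$ is called the *stop operator* of $K$ (see [2, 8]). Thibault [16] showed that, for Lipschitzian motions, the solution is obtained on a time interval determined by $\rho$ and the Lipschitz modulus as the limit, when $\lambda\downarrow0$, of the solutions of

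$$(E_\lambda)\qquad \dot u_\lambda(t)=-(1/2\lambda)\nabla d^2_{C(t)}(u_\lambda(t)),\qquad u_\lambda(0)=0 .$$

The estimates in [16] are of two kinds. The bound on the velocity does not involve $\rho$, whereas the comparison of two solutions deteriorates exponentially as $\rho\downarrow0$. Results on continuous dependence on the set likewise assume convexity [12] or a common constant $\rho$ [10]. Yet an arbitrarily small roughness of a set can make $\rho$ arbitrarily small. This raises the question of what remains of the sweeping law when $\rho$ is not controlled: if prox-regular sets $K_j$ converge to $Z$ in Hausdorff distance, what are the possible limits of $S_{K_j}$?

Four properties clearly pass to the limit. They are causality, rate independence, the constraint $x(t)\in Z$, and the inequality $\langle\dot u,\dot x\rangle\geqslant0$. In plasticity, where $x$ is the stress and $u$ the plastic strain, the last one is the rate form of Drucker's stability inequality [5].

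We prove that, in a separable space of dimension at least three, *there is no other restriction*. Every Borel law with these four properties is a limit of operators $S_{K_j}$ with $K_j\to Z$, almost everywhere for any prescribed probability on the inputs. Its memory may be arbitrary and it need not obey any normality rule. The sets $K_j$ lie in $H$ itself. They depend on the law and on the probability, but not on the individual input, and neither the input nor the output is transformed. In infinite dimension, continuous laws are approximated uniformly on any prescribed compact set of inputs. Both conditions on the dimension are sharp.

Particular effective laws have been derived from roughness before. Mielke [11] and Gidoni and DeSimone [7] obtain dry friction from viscous motion in one-dimensional oscillating energies. For a scalar input, Rachinskii [15] realizes admissible graphs of transitions between equilibria by planar gradient flows. The idea of identifying the whole closure of a class of models follows the work of Camar-Eddine and Seppecher [1] on diffusion functionals. We know of no such result for the sweeping process.

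Two tools in the proof are borrowed. The state is steered by the extremal aiming rule of Krasovskii and Subbotin [9]. In infinite dimension the resulting dynamics is realized through Nash's embedding theorem [13], which Tao [17] used in a similar way for potential wells. In finite dimension we construct instead a branching system of thin tubes, which measures the input, records it, and produces the output.

## 2 Preliminaries and Statement of the Main Result

Throughout, $H\neq\{0\}$ is a real separable Hilbert space and $I:=[0,T]$ with $T>0$. We write $d_K$ for the distance to $K$ and $\operatorname{haus}$ for the Hausdorff distance. A closed set $K$ is $\rho$-*prox-regular* when

$$\langle\zeta,x'-x\rangle\leqslant\frac{\|\zeta\|}{2\rho}\|x'-x\|^2\tag{2.1}$$

for all $x,x'\in K$ and all Fréchet normals $\zeta$ to $K$ at $x$. The usual normal cones then coincide and are denoted by $N_K(x)$. Moreover, on $\{d_K<\rho\}$ the projection onto $K$ is single-valued and locally Lipschitzian, and $\nabla(\frac12d_K^2)(x)=x-\operatorname{proj}_K(x)$ (see [14]).

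We call $K$ *prox-regular* if Eq. 2.1 holds for some $\rho>0$. A *smooth domain* of a finite dimensional space is a closed, not necessarily connected, $C^\infty$ submanifold with boundary of full dimension. Compact smooth domains are prox-regular.

Let $W$ be the Banach space of absolutely continuous mappings $w:I\to H$ with $w(0)=0$, normed by $\|w\|_W:=\|\dot w\|_1$. If $K$ is prox-regular and contains $0$, then $(E)$ has a unique absolutely continuous solution for each $w\in W$ [16, Theorem 2.1]. Thus $x=S_K[w]$ is the only element of $W$ such that

$$x(t)\in K,\qquad \dot w(t)-\dot x(t)\in N_K(x(t))\quad\text{a.e.}$$

Since $x$ stays in $K$, its derivative is orthogonal to every normal at $x(t)$. Hence

$$\langle\dot w-\dot x,\dot x\rangle=0,\qquad\|\dot x\|\leqslant\|\dot w\|,\qquad\|\dot w-\dot x\|\leqslant\|\dot w\|\quad\text{a.e.}\tag{2.2}$$

By Eqs. 2.1 and 2.2 and Gronwall's lemma,

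$$\|S_K[w_1]-S_K[w_2]\|_\infty\leqslant\exp\Big(\frac{\|w_1\|_W+\|w_2\|_W}{2\rho}\Big)\|w_1-w_2\|_W.\tag{2.3}$$

Let $Z\subset H$ be closed with $0\in Z$. We say that an operator $S:W\to\mathcal C(I,H)$ is *$Z$-admissible* when it has the following properties.

- **(A1)** If $w_1=w_2$ on $[0,t]$, then $S[w_1]=S[w_2]$ on $[0,t]$.
- **(A2)** $S[w\circ\phi]=S[w]\circ\phi$ for every nondecreasing absolutely continuous mapping $\phi$ of $I$ onto $I$.
- **(A3)** For every $w$, the output $x=S[w]$ belongs to $W$ and $\langle\dot w-\dot x,\dot x\rangle\geqslant0$ a.e.
- **(A4)** $S[w](t)\in Z$ for all $w$ and $t$.

The inequality in (A3) means that $\|2\dot x-\dot w\|\leqslant\|\dot w\|$ a.e., that is,

$$\|(2x-w)(t)-(2x-w)(s)\|\leqslant\int_s^t\|\dot w\|\quad\text{whenever }s\leqslant t.\tag{2.4}$$

**Theorem 2.1** *Let $Z\subset H$ be closed with $0\in Z$, and let $S:W\to\mathcal C(I,H)$.*

(a) *Assume that $\dim H\geqslant3$ and that $S$ is Borel. Then $S$ is $Z$-admissible if and only if, for every Borel probability $\mu$ on $W$, there are prox-regular sets $K_j\ni0$ such that*
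$$\operatorname{haus}(K_j,Z)\to0\quad\text{and}\quad\|S_{K_j}[w]-S[w]\|_\infty\to0\ \text{ for }\mu\text{-almost every }w.$$
*When $\dim H<\infty$, the sets $K_j$ can be taken to be smooth domains.*

(b) *Assume that $\dim H=\infty$ and that $S$ is continuous. Then $S$ is $Z$-admissible if and only if, for every compact set $\mathcal W\subset W$, there are prox-regular sets $K_j\ni0$ such that*
$$\operatorname{haus}(K_j,Z)\to0\quad\text{and}\quad\sup_{w\in\mathcal W}\|S_{K_j}[w]-S[w]\|_\infty\to0 .$$

(c) *Suppose that, for some $\gamma>0$, $\mu$-almost all inputs in* (a)*, or all inputs of $\mathcal W$ in* (b)*, are $\gamma$-Lipschitzian. Then there are $\lambda_j\downarrow0$, independent of $w$, such that the convergence persists when $S_{K_j}[w]$ is replaced by $w-u_{\lambda_j}$, where $u_{\lambda_j}$ solves $(E_{\lambda_j})$ on $I$ with $K=K_j$.*

(d) *There is a continuous $H$-admissible operator for which the approximation in* (a) *fails if $\dim H\leqslant2$, and the approximation in* (b) *fails if $\dim H<\infty$.*

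For example, let $Z=\{x:\langle x,e\rangle\leqslant0\}$ with $\|e\|=1$, and let $c>0$. Let $\langle x,e\rangle$ be the scalar stop of $\langle w,e\rangle$ in $]-\infty,0]$, with reaction $\alpha:=\langle\dot w-\dot x,e\rangle\geqslant0$. Let the component orthogonal to $e$ obey

$$\dot x_\perp=(\|\dot w_\perp\|-c\alpha)^+\,\dot w_\perp/\|\dot w_\perp\|,$$

with $\dot x_\perp=0$ where $\dot w_\perp=0$. This is Coulomb's law with coefficient $c$. The operator is continuous because the scalar stop is continuous in $W^{1,1}$ (see [2]). It is $Z$-admissible because $\langle\dot w-\dot x,\dot x\rangle=c\alpha\|\dot x_\perp\|$. So Coulomb friction in $\mathbb R^3$ is a limit, in the sense of (a), of frictionless sweeping by smooth domains.

The $H$-admissible operators form a convex set by Eq. 2.4. The theorem therefore also covers convex combinations of stop operators and the identity, which model hardening and Prandtl–Ishlinskii materials. We do not know whether the exceptional set in (a) can be removed when $S$ is continuous.

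## 3 Proof of the Theorem

We first dispose of the necessity of the four conditions.

**Lemma 3.1** *Each of the approximation properties in* (a) *and* (b) *implies that $S$ is $Z$-admissible.*

*Proof* Every $S_K$ satisfies (A1) and (A2), by uniqueness and because $N_K(x)$ is a cone. It satisfies Eq. 2.4 by Eq. 2.2. Each instance of these conditions involves at most two inputs. Taking $\mu$ uniformly distributed on them, or $\mathcal W$ equal to the set they form, we can pass to the limit. Condition (A4) follows in the same way from $\operatorname{haus}(K_j,Z)\to0$. □

Until the end of the proof of Lemma 3.8, $S$ is $Z$-admissible and $\mathcal W$ is a nonempty compact set such that the restriction of $S$ to $\mathcal W$ is continuous. Fix an integer $L$ larger than the lengths of all inputs in $\mathcal W$.

For $w\in W$ put $\sigma(t):=\int_0^t\|\dot w\|$. Let $\bar w$ be the unit speed curve with $w=\bar w\circ\sigma$, extended by a constant beyond $\sigma(T)$. Evaluating at $\sigma_1(t)$ and at $\sigma_2(t)$, we see that

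$$\|\bar w_1-\bar w_2\|_\infty\leqslant2\|w_1-w_2\|_W.\tag{3.1}$$

The *history* of $w\in\mathcal W$ at time $t$ is the element $\gamma_{w,t}(s):=\bar w(\min\{s,\sigma(t)\})$ of $\Gamma:=\mathcal C([0,L],H)$. As is usual for hysteresis operators (see [2]), the output is a function of the history.

**Lemma 3.2** *There are a continuous mapping $h:\Gamma\to H$ and a nondecreasing function $\varpi:[0,\infty[\to[0,\infty]$ with $\varpi(0+)=0$ such that*

$$\|h(\gamma)-S[w](t)\|\leqslant\varpi(\|\gamma-\gamma_{w,t}\|_\infty)\quad\text{for all }\gamma\in\Gamma,\ w\in\mathcal W,\ t\in I.$$

*Proof* Let $w^t$ be $w$ stopped at time $t$. By (A1) and (A3), $S[w](t)=S[w^t](T)$, and this is $0$ if $\sigma(t)=0$. Otherwise $w^t$ is a reparametrization of $\tilde w(s):=\bar w(s\sigma(t)/T)$, and (A2) gives $S[w](t)=S[\tilde w](T)$. So $S[w](t)$ depends only on $\gamma_{w,t}$.

Both are continuous functions of $(w,t)$ on the compact set $\mathcal W\times I$, the history by Eq. 3.1. Hence $S[w](t)=h(\gamma_{w,t})$ with $h$ continuous on the compact set of histories. Dugundji's theorem [4] extends $h$ continuously to $\Gamma$, and compactness yields $\varpi$. □

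The next lemma is the extremal aiming estimate. It is the place where Drucker's inequality is used.

**Lemma 3.3** *Let $w,x,x^*$ be absolutely continuous on a compact interval and vanish at its left end. Let $\omega\geqslant0$ be a constant. Assume that, almost everywhere, $\|2\dot x^*-\dot w\|\leqslant\|\dot w\|$ and*

$$\dot x=\tfrac12(\dot w+\|\dot w\|\nu)+R,\qquad\langle\nu,x^*-x\rangle\geqslant\|x^*-x\|-\omega .$$

*Then $\|x-x^*\|_\infty\leqslant(\omega\|\dot w\|_1)^{1/2}+2\|R\|_1$.*

*Proof* For $d:=x^*-x$ we have

$$\frac{d}{dt}\|d\|^2=\langle d,2\dot x^*-\dot w\rangle-\|\dot w\|\langle d,\nu\rangle-2\langle d,R\rangle\leqslant\omega\|\dot w\|+2\|d\|\|R\|.$$

Hence $\|d\|_\infty^2\leqslant\omega\|\dot w\|_1+2\|d\|_\infty\|R\|_1$, which gives the claim. □

We now treat the infinite dimensional case.

**Lemma 3.4** *Let $\dim H=\infty$ and $0<\varepsilon\leqslant1$. There is a prox-regular set $K$ with $0\in K\subset\{d_Z\leqslant3\varepsilon\}$ and $\|S_K[w]-S[w]\|_\infty\leqslant3\varepsilon$ for all $w\in\mathcal W$.*

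*Proof* *Step 1: an auxiliary system.* Let $(E_j)$ be an increasing sequence of finite dimensional subspaces with dense union, and let $\pi_j$ be the orthogonal projections. By compactness,

$$\delta_j:=\sup_{w\in\mathcal W}\|w-\pi_jw\|_W\to0.$$

Fix $j$. We use variables $z=(x,q,s,m)$ with $x,q\in E_j$, $s\in\mathbb R$, and $m=(m_k)_{0\leqslant k\leqslant jL}$, $m_k\in E_j$. The variable $q$ will measure the direction of the input, $s$ its length, and $m$ its history. Put

$$Q^+:=\{z:\ \|x\|\leqslant2L+1,\ \|q\|\leqslant1,\ |s|\leqslant L,\ \max_k\|m_k\|\leqslant L\}.$$

Let $\hat m\in\Gamma$ be the piecewise affine curve with $\hat m(k/j)=m_k$. Choose a polynomial mapping $p$ with values in $E_j$ such that $\|p(m)-\pi_jh(\hat m)\|\leqslant1/j$ on $Q^+$. Choose a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $]-\infty,0]$ and to $0$ on $[1,\infty[$. For $\xi\in E_j$ define

$$\nu(z):=\frac{p(m)-x}{(\|p(m)-x\|^2+j^{-2})^{1/2}},\qquad B(z)\xi:=\big(j\xi,\ \langle q,\xi\rangle,\ (\psi(js-k)\xi)_k\big),$$

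$$G(z)\xi:=\tfrac12\big(\xi+\langle q,\xi\rangle\nu+\langle\nu,\xi\rangle q-\langle q,\nu\rangle\xi\big).$$

The symmetric operator $2G-\mathrm{Id}$ sends $q$ to $\|q\|^2\nu$ and $\nu$ to $\|\nu\|^2q$, and it equals $-\langle q,\nu\rangle\mathrm{Id}$ on $\{q,\nu\}^\perp$. Its norm is therefore at most $\|q\|\|\nu\|$, which is less than $1$ when $\|q\|\leqslant1$. So $0<G<\mathrm{Id}$ on $Q^+$, and we can choose $\Theta\geqslant j^3$ so large that

$$A(z):=\begin{pmatrix}G(z)&B(z)^*\\B(z)&\Theta\,\mathrm{Id}\end{pmatrix}$$

is positive definite on $Q^+$.

Given $w\in\mathcal W$, put $\xi:=\pi_j\dot w$. Let $q$ be the output of the stop operator of the unit ball of $E_j$ for the input $j\pi_jw$. Then

$$\dot q=j\xi-\alpha q,\qquad0\leqslant\alpha\leqslant j\|\xi\|,\qquad\alpha=0\ \text{ where }\|q\|<1.\tag{3.2}$$

Define the other variables, with zero initial values, by

$$\dot s=\langle q,\xi\rangle,\qquad\dot m_k=\psi(js-k)\xi,\qquad\dot x=G(z)\xi-(j\alpha/\Theta)q.\tag{3.3}$$

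The last equation is a Carathéodory equation, Lipschitzian in $x$, with $\|\dot x\|\leqslant2\|\dot w\|$. Hence $z(t)$ exists on $I$ and stays in $Q^+$.

*Step 2: $x\to S[w]$ as $j\to\infty$, uniformly on $\mathcal W\times I$.* Put $\omega_j:=\int_I(\|\dot w\|-\langle q,\dot w\rangle)$. Let $\phi\in C^1(I,H)$ with $\|\phi\|_\infty\leqslant1$. Equation 3.2 gives $\langle j\xi-\dot q,q-\phi\rangle\geqslant0$. Integrating by parts, we get

$$\omega_j\leqslant\int_I(\|\dot w\|-\langle\phi,\dot w\rangle)+\delta_j+(1+\|\dot\phi\|_1)/j .$$

For a given $w$ the integral can be made arbitrarily small by the choice of $\phi$. For a given accuracy, finitely many $\phi$ suffice for the compact set $\mathcal W$. So $\omega_j\to0$ uniformly on $\mathcal W$.

We have $s\leqslant\sigma\leqslant s+\omega_j$. Therefore $\psi(js-k)$ equals $1$ when $\sigma\leqslant k/j$ and $0$ when $\sigma\geqslant(k+1)/j+\omega_j$. It follows that

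$$\|m_k(t)-\gamma_{w,t}(k/j)\|\leqslant\delta_j+\omega_j+1/j.$$

Histories are $1$-Lipschitzian, so $\|\hat m(t)-\gamma_{w,t}\|_\infty\to0$ uniformly. Put $x^*:=S[w]$. By Lemma 3.2, and since $\pi_j\to\mathrm{Id}$ uniformly on the compact set of values $x^*(t)$, we obtain $p(m(t))-x^*(t)\to0$ uniformly. Also,

$$\langle\nu,x^*-x\rangle\geqslant\|x^*-x\|-2\|p(m)-x^*\|-1/j.$$

Put $y:=\dot w-\|\dot w\|q$. Since $\|y\|^2\leqslant2\|\dot w\|(\|\dot w\|-\langle q,\dot w\rangle)$, we have $\|y\|_1\leqslant(2L\omega_j)^{1/2}$. Moreover,

$$\big\|(2G-\mathrm{Id})\xi-\|\dot w\|\nu\big\|\leqslant\|\pi_jy\|+\|\dot w\|(1-\|q\|^2)\leqslant3\|y\|,$$

and $j\alpha/\Theta\leqslant\|\dot w\|/j$. Lemma 3.3 now gives the claim. Fix $j\geqslant1/\varepsilon$ such that $\|x-S[w]\|_\infty\leqslant\varepsilon$ on $\mathcal W$.

*Step 3: the auxiliary system is a sweeping process.* Let $Pz:=x$. Since $\|PA^{1/2}\|^2=\|G\|<1$, the field $A^{-1}-P^*P$ is a Riemannian metric near $Q^+$. After shrinking that neighborhood, extend it to a metric on a large torus.

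By Nash's theorem [13, Theorem 2], a compact smooth Riemannian manifold has a smooth isometric embedding into an arbitrarily small ball of some $\mathbb R^N$. Let $\iota$ be such an embedding of the torus, with $\iota(0)=0$ and $\|\iota\|\leqslant\varepsilon$. Then $\Phi:=(P,\iota)$ embeds a neighborhood of $Q^+$ into $E_j\times\mathbb R^N$, and $D\Phi^*D\Phi=A^{-1}$.

Choose a compact smooth domain $\Omega\subset E_j$ which contains all the points $x(t)$, for $w\in\mathcal W$ and $t\in I$, and lies within distance $\varepsilon$ of them. Put $Q:=\{z\in Q^+:x\in\Omega\}$ and $K^0:=\Phi(Q)$. The set $Q$ is the product of $\Omega$ and a convex set, so it is prox-regular. On $Q^+$ the mapping $\Phi$ is bi-Lipschitzian and

$$\langle\zeta,\Phi(z')-\Phi(z)\rangle=\langle D\Phi(z)^*\zeta,z'-z\rangle+O(\|\zeta\|\|z'-z\|^2).$$

Consequently $\zeta$ is a Fréchet normal to $K^0$ at $\Phi(z)$ exactly when $D\Phi(z)^*\zeta\in N_Q(z)$, and $K^0$ is prox-regular.

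Equations 3.2 and 3.3 say that $\dot z=A(z)(P^*\xi-n)$, where $n:=(\alpha/\Theta)(0,q,0,0)\in N_Q(z)$. For $X:=\Phi(z)$ this gives

$$D\Phi(z)^*\big((\xi,0)-\dot X\big)=P^*\xi-A^{-1}\dot z=n.$$

Thus $X=S_{K^0}[(\pi_jw,0)]$.

Finally, take $i\geqslant j$ and identify $\mathbb R^N$ isometrically with a subspace of $E_i^\perp$. This turns $K^0$ into a prox-regular set $K\subset\{d_Z\leqslant3\varepsilon\}$ whose constant does not depend on $i$. The output $S_K[w]$ depends only on the projection of $w$ onto $E_j\oplus\mathbb R^N$, and this projection is within $\delta_i$ of $\pi_jw$ in $W$. By Eq. 2.3, $\|S_K[w]-X\|_\infty\leqslant\varepsilon$ on $\mathcal W$ for large $i$. Since $\|X-S[w]\|_\infty\leqslant2\varepsilon$, the lemma follows. □

We turn to $H=\mathbb R^n$ with $n\geqslant3$. By rate independence we may parametrize each input by arc length. So, in Lemmas 3.5–3.7, $w$ has unit speed on $[0,L_w]$ with $L_w<L$, and $x^*$ is the corresponding reparametrization of $S[w]$.

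Call a sequence of unit vectors a *chain* if consecutive terms are orthogonal and any three consecutive terms are linearly independent. Consider the binary tree of words $v$ in the letters $+,-$ with length $|v|\leqslant N$. A *cascade* assigns to each word with $|v|<N$ a unit vector $e_v$ and a half-length $\ell_v>L/N$, in such a way that the directions along every branch form a chain. Put

$$c_\emptyset:=0,\qquad c_{v\pm}:=c_v\pm\ell_ve_v,\qquad\Sigma_v:=[c_{v-},c_{v+}].$$

For a leaf, put $\Sigma_v:=\{c_v\}$ and $e_v:=0$. Thus each end of a segment is the center of the next piece. The cascade is *embedded* if two distinct pieces meet only when one word is the parent of the other.

The *cascade path* $x_w$ is defined as follows. Start with $t_0=0$ and $v_0=\emptyset$. From time $t_k$ on, put

$$x_w(t):=c_{v_k}+\langle w(t)-w(t_k),e_{v_k}\rangle e_{v_k}$$

until the first time $t_{k+1}$, if there is one, at which $x_w$ reaches an end of $\Sigma_{v_k}$. Let $v_{k+1}$ be the child centered at that end. The path is $1$-Lipschitzian and never reaches a leaf. Note that it never goes back to a parent.

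Let $D$ be a finite set of unit vectors containing all directions of the cascade. A time $t\in\,]0,L_w[$ is *regular* if it is a Lebesgue point of $\dot w$ and

$$\dot w(t)\notin e^\perp\cup\operatorname{span}\{e,e'\}\quad\text{for all }e,e'\in D.$$

The input is *transversal* if almost every time is regular. The cascade is *generic for $w$* if, for each $k\geqslant1$ such that $t_k$ is defined, all solutions $\tau\in[0,L_w]$ of $\langle w(\tau)-w(t_k),e_{v_k}\rangle=0$ are regular. In that case $t_k$ itself is regular.

**Lemma 3.5** *Fix the directions. For almost every choice of the half-lengths, the cascade is embedded. If $w$ is transversal, then for almost every choice the cascade is generic for $w$.*

*Proof* Let $v,v'$ be distinct and not adjacent, and put $V:=\operatorname{span}\{e_v,e_{v'}\}$. If the two pieces meet, then $c_v-c_{v'}\in V$. This difference is linear in the half-lengths. For each interior vertex $a$ of the path from $v$ to $v'$ in the tree, the coefficient of $\ell_a$ is $\pm e_a$ or $\pm2e_a$. So it suffices to find such an $a$ with $e_a\notin V$.

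If there is only one interior vertex, or if $\dim V\leqslant1$, a neighbor of one of the end points has $e_a\perp V$. Otherwise the path has no leaf and has at least four vertices. It then contains three consecutive vertices of a branch, whose directions cannot all lie in $V$. This proves the first assertion.

Let $\mathcal N$ be the set of times $t$ such that, for some $e\in D$, the number $\langle w(t),e\rangle$ is a value of $\langle w,e\rangle$ at a nonregular time. A real Lipschitzian function maps null sets to null sets, and its derivative vanishes a.e. on the preimage of a null set. By transversality, $\mathcal N$ is contained in a Borel null set $\mathcal N'$.

Whether the path enters $\Sigma_v$, and the time $t$ at which it does, depend only on the half-lengths of the proper ancestors of $v$. It leaves $\Sigma_v$ at a time in $\mathcal N'$ only if $\ell_v$ belongs to the null set $\{|\langle w(\tau)-w(t),e_v\rangle|:\tau\in\mathcal N'\}$. Fubini's theorem completes the proof. □

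We now thicken an embedded cascade, making each tube much wider than its parent. This will prevent the solution from going back. Choose a smooth function $\chi$ on $[0,\infty[$ with $\chi(1)=1$, $\chi'<0$ on $[0,2[$, and $\chi=0$ on $[2,\infty[$. For $0<\delta\leqslant1/10$ put $r_k:=\delta^{N+1-k}$, $d_v:=d_{\Sigma_v}$, and

$$U_v:=\{d_v\leqslant2r_{|v|}\},\qquad F:=\sum_v\chi(d_v/r_{|v|}),\qquad K_\delta:=\{F\geqslant1\}.$$

**Lemma 3.6** *For small $\delta$, the set $K_\delta$ is a compact smooth domain containing $0$. If the cascade is generic for $w$, then $S_{K_\delta}[w]\to x_w$ uniformly as $\delta\downarrow0$.*

*Proof* For small $\delta$, two sets $U_v$ meet only if their words are adjacent. In particular no point lies in three of them.

Let $F(y)=1$. Then $d_v(y)\geqslant r_{|v|}$ for all $v$. If $y\in U_v$ and $v$ is not a leaf, then $\|y-c_{v\pm}\|\geqslant10r_{|v|}$, so the point of $\Sigma_v$ nearest to $y$ is not an end. Hence $d_v$ is smooth near $y$ and $\nabla d_v(y)\perp e_v$. For a leaf, smoothness is clear.

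If $v'$ is a child of $v$ and $f$ is the unit vector from $c_v$ toward $c_{v'}$, then $\Sigma_{v'}\subset c_{v'}+f^\perp$. Therefore, for $y\in U_{v'}$,

$$\langle\nabla d_{v'}(y),f\rangle=\langle y-c_{v'},f\rangle/d_{v'}(y).\tag{3.4}$$

This is negative when $y$ also lies in $U_v$, so the two gradients are then independent. In all cases $-\nabla F(y)$ is a nonzero combination, with nonnegative coefficients, of the vectors $\nabla d_v(y)$ with $y\in U_v$. This proves the first assertion.

Put $X:=S_{K_\delta}[w]$, which is $1$-Lipschitzian. We prove by induction that

$$\|X-x_w\|=O(r_k)\quad\text{on }[0,t_k],\tag{3.5}$$

where we set $t_{k+1}:=L_w$ for the last segment visited. The symbols $O$ and $o$ refer to $\delta\downarrow0$, with $w$ and the cascade fixed.

The case $k=0$ is trivial. Assume Eq. 3.5 and write $v=v_k$, $r=r_k$, $c=c_v$, $e=e_v$. If $k\geqslant1$, let $p$ be the parent of $v$ and $f$ the unit vector from $c_p$ toward $c$. The part of the parent tube which must be avoided is

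$$\mathcal M:=\{y\in U_p:\langle y-c,f\rangle\leqslant-r/2\}.$$

Note that $U_p\setminus\mathcal M$ lies in the open ball $B(c,r)$. If $k=0$, put $\mathcal M:=\emptyset$ and $s_0:=0$, and omit Steps 1 and 3.

*Step 1: entering the tube.* Fix $\Lambda>0$. On $[t_k,t_k+\Lambda r]$ the point $X$ is within $O(r)$ of $c$, so it meets none of the sets $U_{v'}$ other than $U_p$ and $U_v$. Put $b:=\langle X-c,f\rangle$. By Eq. 3.4 and the relation $\nabla d_p\perp f$, every normal $\zeta$ at $X$ satisfies $\langle\zeta,f\rangle\leqslant0$ when $b<0$. Hence

$$\dot b\geqslant\langle\dot w,f\rangle\quad\text{a.e. on }\{b<0\}.$$

The time $t_k$ is regular and is a first hitting time, so $\beta:=\langle\dot w(t_k),f\rangle>0$. By Eq. 3.5, $b(t_k)\geqslant-Cr$ for some constant $C$. Put $s_0:=t_k+Cr/\beta$. Integrate the inequality above from the last time at which $b\geqslant0$, or from $t_k$ if there is none. For every fixed $\Lambda\geqslant C/\beta$ we get

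$$b\geqslant-o(r)\quad\text{on }[s_0,t_k+\Lambda r].\tag{3.6}$$

In particular $X(s_0)\notin\mathcal M$ and $d_v(X(s_0))\leqslant r$.

*Step 2: sliding.* Let $s_1$ be the first time after $s_0$ at which $X$ meets $\mathcal M\cup U_{v+}\cup U_{v-}$, or $t_{k+1}$ if this comes first. In the open set $\{d_v<2r\}\setminus(\mathcal M\cup U_{v+}\cup U_{v-})$, the set $K_\delta$ coincides with the cylinder of radius $r$ around $c+\mathbb Re$. Let $\Pi$ be the projection onto $e^\perp$. On $[s_0,s_1]$ we then have

$$\|\Pi(X-c)\|\leqslant r,\qquad\dot X=\dot w-(\alpha/r)\Pi(X-c),\qquad0\leqslant\alpha\leqslant1.\tag{3.7}$$

So $\langle X-x_w,e\rangle$ is constant there, and $\|X-x_w\|=O(r)$ on $[0,s_1]$.

*Step 3: no return.* Suppose that $X(s_1)\in\mathcal M$ along a sequence $\delta\downarrow0$. Then $|\langle X(s_1)-c,e\rangle|\leqslant2\delta r$, so $\langle w(s_1)-w(t_k),e\rangle=O(r)$. Along a subsequence, $s_1$ tends to a zero $\tau$ of $\langle w-w(t_k),e\rangle$. By genericity $\tau$ is regular. The derivative at $\tau$ is thus nonzero, and $|s_1-\tau|=O(r)$. If $\tau=t_k$, this contradicts Eq. 3.6.

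If $\tau>t_k$, regularity provides a unit vector $g\perp e,f$ with $\beta':=\langle\dot w(\tau),g\rangle>0$. By Eq. 3.7, the function $a:=\langle X-c,g\rangle$ satisfies $|a|\leqslant r$ and $\dot a=\langle\dot w,g\rangle-\alpha a/r$. Put

$$s_2:=s_1-r-r/\beta',\qquad E(t):=\exp\Big(-\frac1r\int_t^{s_1}\alpha\Big).$$

For small $\delta$ we have $s_2>s_0$. The function $E$ is nondecreasing, it is at most $1$, and it is at least $1/3$ on $[s_1-r,s_1]$. Since $\tau$ is a Lebesgue point,

$$a(s_1)\geqslant-rE(s_2)+\beta'\int_{s_2}^{s_1}E-o(r)\geqslant\beta'r/3-o(r).$$

But $X(s_1)\in U_p$ forces $|a(s_1)|\leqslant2\delta r$, a contradiction.

*Step 4: reaching the next tube.* For small $\delta$, either $s_1=t_{k+1}$ or $X(s_1)\in U_{v+}\cup U_{v-}$. In the second case,

$$\ell_v-|\langle w(s_1)-w(t_k),e\rangle|=O(r_{k+1}).$$

This is impossible for small $\delta$ if $x_w$ never reaches an end of $\Sigma_v$. If it does, it first does so at the regular time $t_{k+1}$. The left side is then at least a fixed positive multiple of $t_{k+1}-s_1$. In all cases $t_{k+1}-s_1=O(r_{k+1})$. Both paths are $1$-Lipschitzian, so Eq. 3.5 holds for $k+1$. □

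It remains to design a cascade whose path follows $S$. Let $\mu$ be a Borel probability on $W$.

**Lemma 3.7** *For every $\varepsilon>0$ there is an embedded cascade, generic for $\mu$-almost every $w\in\mathcal W$, such that*
$$\mu\{w\in\mathcal W:\|x_w-x^*\|_\infty>\varepsilon\}\leqslant\varepsilon .$$

*Proof* *Step 1: the directions.* Fix $0<\eta\leqslant1/10$ and a finite $\eta^2$-net $\mathcal A$ of the unit sphere. It has two properties.

First, suppose that the scalar products of two unit vectors $\theta,\theta'$ with each $e\in\mathcal A$ are nonzero and have the same sign. Then

$$\|\theta-\theta'\|\leqslant2\eta^2.\tag{3.8}$$

To see this, test with an element of $\mathcal A$ within $\eta^2$ of $(\theta-\theta')/\|\theta-\theta'\|$.

Second, for any unit vectors $\theta,\nu$ there is $e\in\mathcal A$ with

$$\langle\theta,e\rangle\geqslant\eta,\qquad\|\langle\theta,e\rangle e-\tfrac12(\theta+\nu)\|\leqslant14\eta.\tag{3.9}$$

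Indeed, let $e_0$ be the normalization of $\theta+\nu$, or any unit vector orthogonal to $\theta$ if $\nu=-\theta$. Then $\langle\theta,e_0\rangle\geqslant0$ and $\langle\theta,e_0\rangle e_0=\frac12(\theta+\nu)$. Take $e$ within $\eta^2$ of the normalization of $e_0+3\eta\theta$.

For each $e\in\mathcal A$ choose a unit vector $e^\sharp\perp e$ outside $\pm\mathcal A$. Since $n\geqslant3$, for each pair $e,\tilde e\in\mathcal A$ there are unit vectors $a_1,a_2,a_3$ with

$$a_1\perp e,\quad a_1\not\perp\tilde e^\sharp,\quad a_1\neq\pm e^\sharp;\qquad a_3\perp\tilde e^\sharp,\quad a_3\not\perp e,\quad a_3\neq\pm\tilde e;\qquad a_2\perp a_1,a_3.$$

Then $e^\sharp,e,a_1,a_2,a_3,\tilde e^\sharp,\tilde e$ is a chain, because terms two places apart are not parallel. Call its last five terms a *block* ending with $\tilde e$. Concatenating blocks, we can visit the elements of $\mathcal A$ in any order along a chain. For the first block, $e$ is arbitrary.

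Let $D$ be the finite set of all these vectors. A fixed nonzero vector lies outside almost every rotated copy of a proper subspace. By Fubini's theorem we may rotate the whole configuration so that $\mu$-almost every input is transversal.

*Step 2: the cascade.* Let $0<\kappa,\Delta\leqslant\eta$. Each branch is divided into *cycles* of $\#\mathcal A+1$ blocks, that is, of $M:=5(\#\mathcal A+1)$ segments. The depth $N$ is a multiple of $M$ with $N\kappa\Delta>L$. All segments of a cycle except the last have half-length $\kappa\Delta$. The $i$-th cycle on a branch is defined recursively as follows.

- Let $y_i$ be the center of its first segment. Let $\gamma_i\in\Gamma$ be the restriction to $[0,L]$ of the unit speed polygon which starts at $0$, has successive sides $\Delta\theta_1,\dots,\Delta\theta_{i-1}$, and is constant afterwards. Choose a unit vector $\nu_i$ with $\langle\nu_i,h(\gamma_i)-y_i\rangle=\|h(\gamma_i)-y_i\|$.
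- The first $\#\mathcal A$ blocks end with the elements of $\mathcal A$, in a fixed order. The branch assigns to each $e\in\mathcal A$ a sign, that of the end by which it leaves the corresponding segment. Let $\theta_i$ be a unit vector whose scalar products with the elements of $\mathcal A$ have these signs. If there is none, let $\theta_i$ be any unit vector.
- The last block ends with a vector $e_i\in\mathcal A$ satisfying Eq. 3.9 for $(\theta_i,\nu_i)$. Its last segment has half-length $\Delta\langle\theta_i,e_i\rangle$.

Now keep the directions and the labels $y_i,\gamma_i,\nu_i,\theta_i$, and multiply each half-length by a factor in $[1,1+\Delta]$. By Lemma 3.5 and Fubini's theorem, the factors can be chosen so that the cascade is embedded and is generic for $\mu$-almost every $w\in\mathcal W$. (The set of nongeneric pairs $(w,\ell)$ is the projection of a Borel set of triples $(w,\ell,\tau)$, so it is measurable for the completed product measure.)

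*Step 3: a bound for the error.* Fix $w\in\mathcal W$ and let $J_i$ be the time interval that $x_w$ spends in its $i$-th cycle. On $J_i$ put $\nu:=\nu_i$ and $R:=\dot x_w-\frac12(\dot w+\nu)$, and let $\bar R$ be the mean of $\|R\|$ over $J_i$. If the cycle is completed, put $a:=\Delta/|J_i|$ and $\theta:=\theta_i$ on $J_i$. Otherwise put $a:=0$ and $\theta:=0$. Define

$$\mathcal I:=|a-1|+\|a\theta-\dot w\|+\bar R,\qquad\mathcal E(w):=\int_0^{L_w}\mathcal I .$$

A completed cycle lasts at least $\eta\Delta$, so $\mathcal I\leqslant2/\eta+4$. Let $\tau_k$ be the end of the $k$-th completed cycle, with $\tau_0=0$. Integration gives

$$|k\Delta-\tau_k|\leqslant\mathcal E,\qquad\|\Delta(\theta_1+\dots+\theta_k)-w(\tau_k)\|\leqslant\mathcal E,\qquad|J_i|\leqslant\Delta+\mathcal E,\qquad\|R\|_1\leqslant\mathcal E.$$

The curves $w$, $\gamma_i$ and $x_w$ are $1$-Lipschitzian. The half-lengths traversed add up to at most $L$, so the perturbation has moved each visited center by at most $L\Delta$. Consequently, for $t\in J_i$,

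$$\|\gamma_i-\gamma_{w,t}\|_\infty\leqslant2(\Delta+\mathcal E),\qquad\|y_i-x_w(t)\|\leqslant(L+1)\Delta+\mathcal E.$$

By Lemma 3.2 and the choice of $\nu_i$, Lemma 3.3 applies with

$$\omega=2\varpi(2\Delta+2\mathcal E)+2(L+1)\Delta+2\mathcal E .$$

So there is $\varepsilon'>0$, independent of $w,\eta,\kappa,\Delta$, such that

$$\Delta+\mathcal E(w)\leqslant\varepsilon'\ \Longrightarrow\ \|x_w-x^*\|_\infty\leqslant\varepsilon.\tag{3.10}$$

*Step 4: $\mathcal E$ is small.* Fix $\eta$ and $\kappa$, and let $\Delta\downarrow0$ along a sequence. Let $w$ be transversal and let $t$ be regular. Put $\vartheta:=\dot w(t)$ and $\beta(t):=\min_{e\in D}|\langle\vartheta,e\rangle|>0$. We claim that, for an absolute constant $C$,

$$\beta(t)\geqslant M\kappa/\eta\ \Longrightarrow\ \limsup_{\Delta\downarrow0}\mathcal I(t)\leqslant C\eta.\tag{3.11}$$

Consider the window $[t-\Lambda\Delta,t+\Lambda\Delta]$ with $\Lambda:=6M/\beta(t)$. The integral of $\|\dot w-\vartheta\|$ over it is $o(\Delta)$. Every segment has length at most $4\Delta$, so within the window the path spends at most $4\Delta/\beta(t)+o(\Delta)$ on any one segment. For small $\Delta$, the cycle containing $t$ therefore lies inside the window and is completed.

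Each of its segments, with direction $e$ and half-length $\ell\geqslant\kappa\Delta$, is left on the side given by the sign of $\langle\vartheta,e\rangle$, after a time $\ell/|\langle\vartheta,e\rangle|+o(\Delta)$. By Eq. 3.8, $\|\theta_i-\vartheta\|\leqslant2\eta^2$.

The short segments together take at most $\eta\Delta+o(\Delta)$. Since $\langle\theta_i,e_i\rangle\geqslant\eta$, the time spent on the last segment differs from $\Delta$ by at most $3\eta\Delta+o(\Delta)$. On that segment $\dot x_w=\langle\dot w,e_i\rangle e_i$, so Eq. 3.9 gives

$$\|R\|\leqslant\tfrac32\|\dot w-\theta_i\|+14\eta .$$

On the other segments $\|R\|\leqslant2$. These estimates prove Eq. 3.11.

Fatou's lemma, for the bounded functions $\mathcal I$, now yields

$$\limsup_{\Delta\downarrow0}\int_{\mathcal W}\mathcal E\,d\mu\leqslant CL\eta+(2/\eta+4)\int_{\mathcal W}\operatorname{meas}\{t:\beta(t)<M\kappa/\eta\}\,d\mu .$$

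For fixed $\eta$, the last term tends to $0$ with $\kappa$. Choosing $\eta$, then $\kappa$, then $\Delta$, we make both $\Delta$ and $\int_{\mathcal W}\mathcal E\,d\mu$ as small as we wish. Markov's inequality and Eq. 3.10 complete the proof. □

The next lemma is the finite dimensional counterpart of Lemma 3.4.

**Lemma 3.8** *Let $3\leqslant\dim H<\infty$ and $\varepsilon>0$. There is a compact smooth domain $K$ with $0\in K\subset\{d_Z\leqslant3\varepsilon\}$ and*
$$\mu\{w\in\mathcal W:\|S_K[w]-S[w]\|_\infty>2\varepsilon\}\leqslant2\varepsilon .$$

*Proof* By Lemmas 3.6 and 3.7, some $K_\delta$ satisfies the measure estimate. Write $K_\delta=\{F_0\geqslant0\}$, where $F_0$ is smooth and bounded and has $0$ as a regular value. Choose a smooth $\varphi\geqslant0$ which vanishes on $\{d_Z\leqslant2\varepsilon\}$ and equals $1$ on $\{d_Z\geqslant3\varepsilon\}$.

By Sard's theorem, $F_0/\varphi$ has a regular value $c>\sup F_0$ on $\{\varphi>0\}$. Since $\nabla\varphi=0$ where $\varphi=0$, the set $K:=\{F_0\geqslant c\varphi\}$ is a smooth domain. Moreover,

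$$K_\delta\cap\{d_Z\leqslant2\varepsilon\}\subset K\subset K_\delta\cap\{d_Z\leqslant3\varepsilon\}.$$

If $\|S_{K_\delta}[w]-S[w]\|_\infty\leqslant2\varepsilon$, then $S_{K_\delta}[w]$ stays in $K$ by (A4). Normals to $K_\delta$ at points of $K$ are normals to $K$, so $S_K[w]=S_{K_\delta}[w]$. □

We can now finish the proof of (a) and (b). Let $K$ be given by Lemma 3.4 or Lemma 3.8. Choose a maximal family of points of $\{z\in Z:d_K(z)\geqslant3\varepsilon\}$ with mutual distances at least $3\varepsilon$. Let $K'$ be the union of $K$ and the closed balls of radius $\varepsilon$ centered at these points.

The pieces of $K'$ are at mutual distance at least $\varepsilon$. So $K'$ is closed, it is prox-regular by Eq. 2.1, and $S_{K'}=S_K$. Also $\operatorname{haus}(K',Z)\leqslant3\varepsilon$, and $K'$ is a smooth domain in finite dimension. Taking $\varepsilon=2^{-j}$ gives (b).

For (a), Lusin's theorem provides compact sets $\mathcal W_j$ with $\mu(\mathcal W_j)\geqslant1-2^{-j}$ such that the restriction of $S$ to $\mathcal W_j$ is continuous. Applying the construction to $\mathcal W_j$ with $\varepsilon=2^{-j}$, we obtain sets $K_j$ with $\operatorname{haus}(K_j,Z)\leqslant3\cdot2^{-j}$ and

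$$\mu\{w:\|S_{K_j}[w]-S[w]\|_\infty>3\cdot2^{-j}\}\leqslant3\cdot2^{-j}.$$

The Borel–Cantelli lemma gives (a).

Assertion (c) rests on the following global form of the estimates of [16].

**Lemma 3.9** *Let $K\ni0$ be $\rho$-prox-regular, let $w\in W$ be $\gamma$-Lipschitzian, and let $0<\lambda\gamma<\rho$. Then $(E_\lambda)$ has a unique solution on $I$, and*
$$\|w-u_\lambda-S_K[w]\|_\infty^2\leqslant6\lambda\gamma^2Te^{4\gamma T/\rho}.$$

*Proof* Put $x_\lambda:=w-u_\lambda$, $p_\lambda:=\operatorname{proj}_K(x_\lambda)$, and $\zeta_\lambda:=(x_\lambda-p_\lambda)/\lambda$. The equation reads $\dot x_\lambda=\dot w-\zeta_\lambda$, and it is locally well posed in $\{d_K<\rho\}$. For $g:=d_K(x_\lambda)$ we have $\frac12\frac d{dt}g^2\leqslant\gamma g-g^2/\lambda$. So $g\leqslant\lambda\gamma<\rho$ and $\|\zeta_\lambda\|\leqslant\gamma$, and the solution is global.

With $x:=S_K[w]$ and $\zeta:=\dot w-\dot x$, Eqs. 2.1 and 2.2 give

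$$\frac12\frac d{dt}\|x_\lambda-x\|^2=-\langle\zeta_\lambda-\zeta,p_\lambda-x\rangle-\lambda\langle\zeta_\lambda-\zeta,\zeta_\lambda\rangle\leqslant\frac{2\gamma}\rho\|x_\lambda-x\|^2+3\lambda\gamma^2 .$$

Gronwall's lemma yields the estimate. □

To obtain (c), choose $\lambda_j$ after $K_j$, so small that the lemma applies and its bound is less than $1/j$.

Finally we prove (d), using the operator with delay

$$S^\circ[w](t):=\tfrac12\big(w(t)-\bar w((\sigma(t)-1)^+)\big).$$

It is continuous by Eq. 3.1. It satisfies (A1), (A2) and Eq. 2.4, so it is $H$-admissible. We describe inputs by arc length, with the understanding that they are run at constant speed on $I$. On inputs of length $1$ we have $S^\circ[w]=w/2$.

**Lemma 3.10** *If $\dim H<\infty$, there is a compact set $\mathcal W$ such that $\sup_{w\in\mathcal W}\|S_K[w]-S^\circ[w]\|_\infty\geqslant1/8$ for every prox-regular $K\ni0$. If $\dim H\leqslant2$, there is a set of at most two inputs on which $S^\circ$ is not a limit of operators $S_{K_j}$.*

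*Proof* Fix a unit vector $e$. Let $\mathcal W$ consist of the inputs with velocity $e$ on $[0,t_0]$ and velocity $\nu$ on $[t_0,1]$, where $0\leqslant t_0\leqslant1/4$ and $\|\nu\|=1$. This set is compact in finite dimension.

Let $x$ be the output of $S_K$ for $w(t)=te$. If $x=w$ on $[0,1/4]$, the error at time $1/4$ is $1/8$. Otherwise $N_K(x(t_0))$ contains a unit vector $\nu$ for some $t_0\leqslant1/4$. For the corresponding input, the output of $S_K$ is constant on $[t_0,1]$, while that of $S^\circ$ moves by at least $3/8$. The error is then at least $3/16$. This proves the first assertion.

If $H=\mathbb R$ and $w(t)=t$ on $[0,1]$, every output $S_K[w]$ has the form $\min\{t,b\}$. Such functions cannot converge to $t/2$.

Let $H=\mathbb R^2$. Let $\phi$ be the piecewise affine function through $(0,0)$, $(\frac14,\frac14)$, $(\frac34,-\frac14)$, $(1,0)$. Put $w^\pm(t):=(0,\pm\phi(t))$ on $[0,1]$ and $w^\pm(t):=(t-1,0)$ on $[1,2]$. The outputs $x^\pm:=S^\circ[w^\pm]$ satisfy

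$$x^\pm(\tfrac32+a)=(\tfrac14+\tfrac a2,\ \pm\tfrac a2)\quad\text{for }|a|\leqslant\tfrac14 .$$

Suppose that $x_j^\pm:=S_{K_j}[w^\pm]\to x^\pm$ uniformly. Near the origin, the mapping $(a,b)\mapsto x^+(\frac32+a)-x^-(\frac32+b)$ is linear and invertible. By Brouwer's theorem, for large $j$ there are $a_j,b_j\to0$ with $x_j^+(\frac32+a_j)=x_j^-(\frac32+b_j)$.

After time $1$, both curves solve the same autonomous inclusion. Uniqueness gives $x_j^+(\frac74+a_j)=x_j^-(\frac74+b_j)$. In the limit $x^+(\frac74)=x^-(\frac74)$, which is false. □

Taking $\mu$ uniformly distributed on the one or two inputs of Lemma 3.10, we obtain (d). All assertions of Theorem 2.1 are now proved.
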